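# Optimal Adaptive Matrix Completion with Sparsity-Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling can complete an $m\times n$ matrix of rank $r$ without incoherence when the nonzero vectors of its column and row spaces have at least $k$ and $t$ nonzero coordinates. For failure probability $\epsilon$, the best known observation complexity has order $(m+n)r+\frac{mn}{kt}\min(t\log\frac r\epsilon,\ r+\log\frac1\epsilon)$, for two-phase and multi-phase methods alike. We replace the minimum by $\log\frac r\epsilon$ and prove a matching lower bound for all adaptive algorithms. When this term dominates, we also determine its leading constant, under mild conditions. Two phases suffice to reach this term, at an additive cost that is negligible for moderate ranks. In contrast, recovering the column space in a single phase can require order $\frac{mn}{kt}\min(r,t)$ observations.

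## 1 Introduction

Exact matrix completion was first studied under passive sampling, where all entries are selected before any value is seen. Candès and Recht (2009) showed that nuclear norm minimization recovers incoherent matrices from uniformly sampled entries. Candès and Tao (2010) showed that this sampling scheme needs order $\mu rn\log n$ entries for an $n\times n$ matrix of rank $r$ and coherence $\mu$. Hariri (2026a) and Yan et al. (2026) recently proved that this order suffices, and Hariri (2026b) determined the optimal rates among all passive designs. These results assume a coherence bound or known leverage scores.

Adaptive sampling needs weaker assumptions. Krishnamurthy and Singh (2013, 2014) removed the condition on the row space, and Balcan and Zhang (2016) reduced their cost to $\mathcal O(\mu r\log\frac r\epsilon)$ random entries per column. Ramazanli and Póczos (2020) replaced coherence by the smallest support sizes $k$ and $t$ in the column and row spaces, and gave a multi-phase algorithm. Ramazanli (2022) obtained the same bound with one phase that recovers the column space, followed by one that reads $r$ rows. To our knowledge this bound, Theorem 1 below, is still the best in these parameters.

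In this paper we show that the optimal observation complexity is

$$\Theta\Big(\min\Big\{mn,\ (m+n)r+\frac{mn}{kt}\log\frac r\epsilon\Big\}\Big)$$

for every rank, whenever $k\le m/2$, $t\le n/2$ and $\frac1{mn}\le\epsilon\le\frac14$. At constant $\epsilon$, the last term improves on Theorem 1 by a factor of order $\min(t,r/\log r)$. Our algorithms use the fully observed columns to decide which rows to sample next.

The gain matters when measurements are costly and the signal is localized, for instance when a few genes respond under a few conditions. Take $m=n$, $r=k=t=n^{1/5}$ and $\epsilon=\frac14$. Theorem 1 gives about $2n^{9/5}$ observations, and we prove that single-phase column space recovery does need $\Omega(n^{9/5})$. Our two-phase algorithm uses $(\frac15+o(1))n^{8/5}\log n$, and no algorithm has a smaller leading constant.

## 2 Preliminaries

We first fix the notation and then recall the earlier single-phase and multi-phase methods.

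The target $\mathbf M\in\mathbb R^{m\times n}$ has column space $\mathbb U$, row space $\mathbb V$, rows $\mathbf M_{i:}$ and columns $\mathbf M_{:j}$. We write $x_S$ for the restriction of a vector to the coordinates in $S$. The support of a subspace is the union of the supports of its vectors. Logarithms are natural and $x_+=\max(x,0)$. Throughout, $r\le\min(m,n)$, $k\le m$ and $t\le n$ are positive integers, and $0<\epsilon\le\frac14$.

**Definition 1** (Ramazanli and Póczos, 2020). A subspace $\mathbb U\subseteq\mathbb R^m$ has *nonsparsity-number* $\psi(\mathbb U)=\min\{\|x\|_0:0\ne x\in\mathbb U\}$ and *sparsity-number* $m-\psi(\mathbb U)$. We set $\psi(\{0\})=\infty$.

**Definition 2.** The class $\mathcal M(r,k,t)$ consists of the matrices of rank at most $r$ with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. Let $N^*$ be the least $N$ for which some randomized adaptive algorithm observes at most $N$ entries and recovers each matrix of the class with probability at least $1-\epsilon$. Algorithms are assumed measurable.

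A *phase* visits the columns once, in the order $1,\dots,n$, and observes entries of the current column only.

### 2.1 Single Phase Matrix Completion

The following procedure is the framework of Krishnamurthy and Singh and of Balcan and Zhang, with the choice of rows left open.

> **SCAN:** One phase with given row lists.
>
> **Input:** Ordered lists of rows $\Omega_1,\dots,\Omega_n$.
>
> **Initialize:** $W=\{0\}$, $R=\emptyset$.
>
> For $j$ from $1$ to $n$:
> 1. Observe $\mathbf M_{:j}$ on $R\cup\Omega_j$. Let $w\in W$ agree with it on $R$. The *residual* $\xi^j=\mathbf M_{:j}-w$ is now known on $\Omega_j$.
> 2. If $\xi^j$ vanishes on $\Omega_j$, set $\widehat{\mathbf M}_{:j}=w$.
> 3. Otherwise the column is *caught*. Observe it fully, copy it to $\widehat{\mathbf M}_{:j}$, and replace $W$ by $W+\mathbb R\mathbf M_{:j}$. Add to $R$ its *pivot*, the first row of $\Omega_j$ at which $\xi^j$ is nonzero.
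>
> **Output:** $W$, $\widehat{\mathbf M}$.

Restriction to $R$ remains a bijection from $W$ to $\mathbb R^R$, so $w$ exists and is unique. Every residual lies in $\mathbb U$. At most $r$ columns are caught, so SCAN observes at most $(m+n-r)r+\sum_j|\Omega_j|$ entries. If every column with a nonzero residual is caught, then $\widehat{\mathbf M}=\mathbf M$.

The algorithm EREI of Ramazanli (2022) uses uniformly random lists that are long enough to give $W=\mathbb U$. It then observes the rows in $R$.

### 2.2 Multi Phase Matrix Completion

The algorithm ERR of Ramazanli and Póczos (2020) repeatedly samples one entry in each column. When an entry enlarges its current nonsingular submatrix, it observes the row and the column through that entry. ERR and EREI have the same guarantee, which we quote for comparison only.

**Theorem 1** (Theorem 2 of each of the two papers). *Let $\mathbf M$ have rank $r$, and put $k=\psi(\mathbb U)$, $t=\psi(\mathbb V)$. With probability at least $1-\epsilon$, each algorithm recovers $\mathbf M$ from at most the following number of observations:*

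$$(m+n-r)r+\frac{2mn}{kt}\min\Big(t\log\frac r\epsilon,\ r+2+\log\frac1\epsilon\Big).$$

## 3 Main Results

We give a two-phase algorithm, a multi-phase algorithm and two lower bounds. The analysis of the first algorithm uses two standard facts.

**Lemma 2.** *If $\psi(\mathbb V)\ge t$ and $H$ is a proper subspace of $\mathbb U$, then at least $t$ columns of $\mathbf M$ lie outside $H$.*

*Proof.* Take $y$ orthogonal to $H$ but not to $\mathbb U$. Then $y^\top\mathbf M$ is a nonzero vector of $\mathbb V$, and it vanishes at every column in $H$. ∎

**Lemma 3.** *Let $X_1,X_2,\dots$ be a finite sequence of $\{0,1\}$-valued variables adapted to a filtration, and let $p_j$ be the probability that $X_j=1$ given the past.*

*(a) If $\sum X_j\le r$ always holds, then $\Pr\big(\sum p_j\ge2(r+\log\frac1\delta)\big)\le\delta$.*

*(b) If $x_j\ge0$ is determined by the past and $1-p_j\le e^{-x_j}$, then $\Pr\big(\sum X_j=0,\ \sum x_j\ge\lambda\big)\le e^{-\lambda}$.*

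*Proof.* In $\prod_j2^{-X_j}e^{p_j/2}$ and in $\prod_j(1-X_j)e^{x_j}$, every factor has conditional mean at most one. Both products therefore have mean at most one, and Markov's inequality gives the claims. ∎

### 3.1 The term $\frac{mn}{kt}\log\frac r\epsilon$ in two phases

Our first phase may miss much of the column space. Its purpose is to identify the rows outside the span of a random row sample. There are few such rows, so the second phase can sample them densely. Chen et al. (2015) and Eftekhari et al. (2018) also use a first phase to guide a second, in their case by estimating leverage scores.

For a parameter $0<\gamma\le\frac12$, put

$$\delta=\frac\epsilon5,\qquad \lambda=\log\frac r\delta,\qquad b=2\Big(r+\log\frac1\delta\Big),\qquad \kappa=\min\Big(1,\frac b{\gamma t}\Big),$$

$$s=\Big\lceil\sqrt{\frac{bm\lambda}{2\kappa k}}\Big\rceil,\qquad d_1=\Big\lceil\frac{m\lambda}{(1-\gamma)kt}\Big\rceil,\qquad d_2=\Big\lceil\frac{bm\lambda}{sk}\Big\rceil.$$

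All random choices below are independent.

> **ERRS:** Exact recovery with row screening.
>
> **Input:** $r,k,t,\epsilon,\gamma$.
>
> **Initialize:** Draw $s$ uniform rows with replacement, and let $S$ be the resulting set.
>
> 1. Run SCAN with $d_1$ fresh uniform rows in each $\Omega_j$. With probability $\kappa$, column $j$ is also *audited*: all of $S$ is appended to $\Omega_j$. Let $W$ be the resulting subspace.
> 2. By Gaussian elimination, compute
> $$T=\operatorname{supp}\{w\in W:w_S=0\},\qquad B=\{\min(S\cap\operatorname{supp}w):w\in W,\ w_S\ne0\}.$$
> 3. For each $j$, draw a uniform ordering $\pi_j$ of $[m]$. Let $\Omega_j$ list $B$ in increasing order, followed by the first $d_2$ elements of $T$ under $\pi_j$ (all of $T$ if it is smaller). Run a new SCAN with these lists.
>
> **Output:** The matrix $\widehat{\mathbf M}$ of the second SCAN.

To illustrate, take $S=\{1\}$ and

$$\mathbf M=\begin{bmatrix}\mathbf 1&1&1&\mathbf 1\\ \mathbf 1&1&1&\mathbf 1\\ \mathbf 1&2&1&\mathbf 2\\ \mathbf 1&1&2&\mathbf 2\end{bmatrix}.$$

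Suppose that the first phase catches only the bold columns. They do not span $\mathbb U$, but their difference gives $T=\{3,4\}$, and $B=\{1\}$. With $d_2=2$, the second phase tests these three rows, catches the first three columns and completes the fourth.

**Theorem 4.** *Let $\mathbf M\in\mathcal M(r,k,t)$ and $D=\frac m{kt}\log\frac{5r}\epsilon$. With probability at least $1-\epsilon$, ERRS recovers $\mathbf M$ from at most the following number of observations:*

$$2(m+n-r)r+(r+4)n+\frac1{1-\gamma}\,\frac{mn}{kt}\log\frac{5r}\epsilon+n\sqrt{8Db\min(t,b/\gamma)}.$$

For $\gamma=\frac12$, this is $\mathcal O\big((m+n)r+\frac{mn}{kt}\log\frac r\epsilon\big)$ whenever $D\ge b\min(t,b)$.

*Proof.* Put $Z=\{u\in\mathbb U:u_S=0\}$ and $A=\operatorname{supp}Z$. Then $A$ indexes the rows of $\mathbf M$ outside the span of the rows in $S$, and $T=\operatorname{supp}(W\cap Z)\subseteq A$. Throughout, $W$ is the output of the first phase.

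*Step 1: $A$ is small.* This is a version of the sampling lemma of Karger, Klein and Tarjan (1995); see Karger (1998) for matroids. At most $r$ of the $s$ draws increase the rank of the sampled rows. The conditional probability of an increase is the fraction of rows outside the current span, which is at least $|A|/m$. By Lemma 3(a), $|A|\le bm/s$ except with probability $\delta$.

*Step 2: the first phase finds $\mathbb U$ modulo $Z$.* Condition on $S$. Call column $j$ *visible* if its first-phase residual is outside $Z$. This property is determined before the column is sampled, and a visible column that is audited is caught.

Let $\mathcal E$ be the event that fewer than $\gamma t$ visible columns are uncaught. If $\kappa=1$, then $\mathcal E$ always holds. Otherwise, apply Lemma 3(a) to the indicators of being visible and audited. Except with probability $\delta$, fewer than $b/\kappa=\gamma t$ columns are visible. Hence $\Pr(\mathcal E)\ge1-\delta$.

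Caught columns lie in $W$, and $\mathbf M_{:j}-\xi^j\in W$ for all $j$. Lemma 2 therefore gives, for every subspace $H$,

$$W\subseteq H\subsetneq\mathbb U\quad\Longrightarrow\quad\text{at least $t$ uncaught columns have }\xi^j\notin H.\tag{1}$$

Applying this to $H=W+Z$ shows that $W+Z=\mathbb U$ on $\mathcal E$.

*Step 3: each row of $A$ is likely to be found.* We claim that

$$\Pr(\mathcal E\text{ and }i\notin T\mid S)\le e^{-\lambda}\qquad\text{for every }i\in A.\tag{2}$$

Put $Z_i=\{z\in Z:z_i=0\}$, and call column $j$ *useful* if $\xi^j\in Z\setminus Z_i$. If a useful column is caught, then $\xi^j\in W\cap Z$, so $i\in T$.

Suppose that $\mathcal E$ holds and $i\notin T$. Choose $z\in Z$ with $z_i\ne0$. If $z=w+z'$ with $w\in W$ and $z'\in Z_i$, then $w\in W\cap Z$ and $w_i\ne0$, contradicting $i\notin T$. Hence $W+Z_i\ne\mathbb U$. By (1), at least $t$ uncaught columns have a residual outside $Z_i$, and each of them is visible or useful. So more than $(1-\gamma)t$ columns are useful, and no useful column is caught.

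A useful residual has at least $k$ nonzero coordinates, so its column is missed with conditional probability at most $e^{-kd_1/m}$. Apply Lemma 3(b) to the indicators of being useful and caught, with $x_j=kd_1/m$ for useful columns and $x_j=0$ otherwise. Since $(1-\gamma)tkd_1/m\ge\lambda$, this proves (2).

*Step 4: an ideal second phase succeeds.* Define $B^*$ as $B$ was defined, with $\mathbb U$ in place of $W$. The *ideal scan* is line 3 with $B^*$ and $A$ in place of $B$ and $T$, using the same orderings $\pi_j$.

It always catches a residual outside $Z$, because such a vector is nonzero on $B^*$. A nonzero residual in $Z$ has at least $k$ nonzero coordinates, all in $A$. When $|A|\le bm/s$, it is missed with conditional probability at most $e^{-kd_2/|A|}\le e^{-\lambda}$. The first miss, if any, occurs at one of the first $r$ nonzero residuals. So, given such an $S$, the ideal scan catches every nonzero residual except with probability $re^{-\lambda}=\delta$.

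*Step 5: the real second phase follows the ideal one.* Let $I$ be the set of pivots of the ideal scan that lie in $A$. Then $|I|\le r$, and given $S$, the set $I$ is independent of the first phase. By (2),

$$\Pr(\mathcal E\text{ and }I\not\subseteq T)\le re^{-\lambda}=\delta.$$

Assume that $\mathcal E$ holds, that $I\subseteq T$, and that the ideal scan has no miss. Since $W+Z=\mathbb U$, the spaces $W$ and $\mathbb U$ have the same restriction to $S$, so $B=B^*$. We show by induction that the two scans agree. If they agree before column $j$, they have the same residual there, and there are three cases.

- If the residual is zero, neither scan catches the column.
- If it is outside $Z$, both catch it with the same pivot in $B$.
- If it is a nonzero vector of $Z$, the ideal pivot $i$ is the first element of its support under $\pi_j$, and is among the first $d_2$ elements of $A$. As $i\in T\subseteq A$, it is among the first $d_2$ elements of $T$. So the real scan also has pivot $i$.

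Thus $\widehat{\mathbf M}=\mathbf M$.

*Step 6: the number of observations.* At most $2\kappa n$ columns are audited, except with probability $\delta$. This is trivial for $\kappa=1$. Otherwise $\kappa n\ge2b$, and the Chernoff bound gives failure probability at most $e^{-\kappa n/3}\le\delta$.

Vectors with distinct first nonzero positions in $S$ are independent, so $|B|\le r$. The two scans therefore cost at most

$$2(m+n-r)r+n(d_1+2\kappa s+r+d_2).$$

Here $d_1\le\frac D{1-\gamma}+1$ and

$$2\kappa s+d_2\le\sqrt{8\kappa bm\lambda/k}+3=\sqrt{8Db\min(t,b/\gamma)}+3.$$

The exceptional events of Steps 1, 2, 4, 5 and 6 have total probability at most $5\delta=\epsilon$. ∎

**Remark.** The second phase of ERRS is adaptive, whereas that of EREI is a single batch of whole rows. Screening also works under this restriction. Run lines 1 and 2 with $\gamma=\frac12$, $s=\lceil m/(\kappa kt)\rceil$ and $\lambda=\log(2kb^2/\delta)$, and then observe the rows in $B\cup T$.

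Outside events of total probability $4\delta$, the audit bound holds, $\mathcal E$ holds, $|A|\le bm/s\le2kb^2$, and $T=A$ by a union bound in (2). For each column, choose $w\in W$ agreeing with it on $B=B^*$. The difference vanishes on $B^*$, so it lies in $Z$. It is therefore supported on $T$ and is known. This recovers $\mathbf M$ from

$$\mathcal O\Big(mr+nkb^2+\frac{mn}{kt}\log\frac{kr}\epsilon\Big)$$

observations. For $k=1$, $t=r$, $m=n\ge r^3$ and constant $\epsilon$, this is $\mathcal O(mn\log(2r)/r)$, while the bound of Theorem 1 exceeds $mn$.

### 3.2 The bound $(m+n)r+\frac{mn}{kt}\log\frac r\epsilon$ for every rank

With unrestricted adaptivity we can remove the square-root term. After each pivot, we direct some probes to the support of the last residual column. If many of these rows are still unexplained, the next pivot comes quickly. Otherwise nearly $k$ rows have just been completed, which means that all earlier pivots had that many more rows in which to be found. Choosing the next row from the last residual column is an idea from adaptive cross approximation (Bebendorf, 2000).

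> **ERLP:** Exact recovery with local probes.
>
> **Input:** $r,k,t,\epsilon$ and $0<\gamma\le\frac12$.
>
> **Initialize:** $\widehat{\mathbf M}=0$, $P=[m]$, $K=\frac{mn}{(1-\gamma)^3kt}\log\frac r{\gamma\epsilon}+\frac{rn}{\gamma^2t}$. Write $\mathbf E=\mathbf M-\widehat{\mathbf M}$.
>
> Repeat $\lfloor K\rfloor$ times:
> 1. Draw $j$ uniformly from $[n]$. Draw $i$ uniformly from $P$ with probability $\gamma$, and from $[m]$ otherwise. Observe $\mathbf M_{ij}$.
> 2. If $\mathbf E_{ij}\ne0$, observe row $i$ and column $j$. Set $P=\operatorname{supp}\mathbf E_{:j}$, and then add $\mathbf E_{:j}\mathbf E_{i:}/\mathbf E_{ij}$ to $\widehat{\mathbf M}$.
>
> **Output:** $\widehat{\mathbf M}$.

**Theorem 5.** *Let $\mathbf M\in\mathcal M(r,k,t)$. ERLP recovers $\mathbf M$ with probability at least $1-\epsilon$, and its number of observations is at most*

$$(m+n-r)r+\frac{rn}{\gamma^2t}+\frac1{(1-\gamma)^3}\,\frac{mn}{kt}\log\frac r{\gamma\epsilon}.$$

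*Proof.* An update in line 2 is a step of Gaussian elimination on $\mathbf E$. It lowers the rank by one, keeps the columns in $\mathbb U$ and the rows in $\mathbb V$, and leaves zero rows zero. There are thus at most $r$ updates, which gives the count.

Let $\rho$ be the rank of $\mathbf M$; we may assume $\rho\ge1$. Let the loop run until $\mathbf E=0$, and divide it into $\rho$ stages, each ending with an update. During stage $\ell$, let $a_\ell$ be the number of nonzero rows of $\mathbf E$, and let $f_\ell$ be the fraction of the rows in $P$ that are nonzero. Then $a_1\ge\dots\ge a_\rho\ge k$. Every nonzero row has at least $t$ nonzero entries, so each probe of this stage causes an update with probability

$$h_\ell\ge\frac tn\Big((1-\gamma)\frac{a_\ell}m+\gamma f_\ell\Big).\tag{3}$$

Call stage $\ell$ *slow* if $\ell=1$ or $f_\ell<\gamma$. For $\ell>1$, the set $P$ has at least $k$ rows, all of which were nonzero in stage $\ell-1$. So every slow stage $\ell>1$ satisfies $a_{\ell-1}-a_\ell\ge(1-\gamma)k$. It follows that the $q$-th slow stage, counted from the end, has

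$$a_\ell\ge k+(q-1)(1-\gamma)k\ge q(1-\gamma)k.$$

Put $\eta=(1-\gamma)^2kt/(mn)$ and $\theta=(1-\gamma)\eta$. By (3), that slow stage has $h_\ell\ge q\eta$, and every stage that is not slow has $h_\ell\ge\eta+\gamma^2t/n$. Hence, in every execution,

$$\prod_{\ell=1}^\rho\frac{h_\ell}{h_\ell-\theta}\le\frac1\gamma\Big(\prod_{q=2}^r\frac q{q-1}\Big)\Big(1+\frac{\theta n}{\gamma^2t}\Big)^r\le\frac r\gamma\exp\Big(\frac{\theta rn}{\gamma^2t}\Big)=\epsilon e^{\theta K}.\tag{4}$$

Given the earlier stages, the length $G_\ell$ of stage $\ell$ is geometric with parameter $h_\ell$. So $(1-\theta)^{-G_\ell}$ has conditional mean $h_\ell/(h_\ell-\theta)$. With $G=\sum_\ell G_\ell$, we obtain

$$\mathbb E\Big[(1-\theta)^{-G}\prod_\ell\frac{h_\ell-\theta}{h_\ell}\Big]=1.$$

Since $e^\theta\le(1-\theta)^{-1}$, (4) gives $\mathbb E\,e^{\theta G}\le\epsilon e^{\theta K}$. By Markov's inequality, $\Pr(G>K)\le\epsilon$. ∎

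If the rank is known exactly, the loop can instead stop at the $r$-th update. The algorithm then never errs, needs neither $k$ nor $t$, and meets the same count with probability at least $1-\epsilon$.

### 3.3 The lower bound $\frac{mn}{kt}\log\frac r\epsilon$ for all algorithms

**Theorem 6.** *Put $m'=m-k+1$, $n'=n-t+1$, $L=\log\frac r{2\epsilon}$, $\tau=\frac{t-1}n$ and $\beta=\tau+(1-\tau)e^{-L/t}$. Then*

$$N^*\ge nm'\big(1-\beta^{1/k}\big)\qquad\text{and}\qquad N^*\ge\frac{m'n'}{kt}\cdot\frac L{1+L/\max(k,t)}.$$

*Proof.* Let $\mathcal C\subseteq\mathbb R^m$ be the Reed–Solomon code of evaluations at $1,\dots,m$ of polynomials of degree at most $m-k$. It has dimension $m'$ and $\psi(\mathcal C)=k$. For each $k$-set $I\subseteq[m]$, the polynomial $\prod_{i\in[m]\setminus I}(z-i)$ gives a vector $u_I\in\mathcal C$ with support exactly $I$. Define $\mathcal D\subseteq\mathbb R^n$ and $v_J$ for $t$-sets $J$ in the same way. Let

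$$\mathbf M=\sum_{a=1}^rg_a\,u_{I_a}v_{J_a}^\top,$$

where the sets are uniform, the $g_a$ are standard Gaussian, and all are independent. Every such matrix lies in $\mathcal M(r,k,t)$, even when the rectangles $I_a\times J_a$ overlap. Consider an algorithm with $N<nm'$ observations and failure probability at most $\epsilon$.

*One rectangle.* For a set $Q$ of at most $N$ entries, let $\sigma(Q)$ be the probability that a uniform rectangle $I\times J$ avoids $Q$. We bound it by the convexity argument of Kővári, Sós and Turán (1954). The set $I$ avoids $d$ given rows with probability

$$\prod_{l=0}^{k-1}\Big(1-\frac d{m-l}\Big)_+\ge\Big(1-\frac d{m'}\Big)_+^k.$$

The right side is convex in $d$. So the expected number of columns in which $Q$ meets the rows $I$ is at most $n(1-\alpha)$, where $\alpha=(1-\frac N{nm'})^k$. Applying the same bound and Jensen's inequality to $J$ gives

$$\sigma(Q)\ge q:=\Big(1-\frac n{n'}(1-\alpha)\Big)_+^t.$$

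*All rectangles.* We claim that $q\le e^{-L}$. Assume $q>0$, and fix the random choices of the algorithm. Whenever an observation touches $I_a\times J_a$, reveal $a,I_a,J_a$ and $g_a$. The revealed data determine all answers.

Let $Q$ be the set observed so far, and $\nu$ the number of untouched rectangles. Given the revealed history, these rectangles are independent, and each is uniform subject to avoiding $Q$. If the next observation changes $Q$ to $Q'$, each stays untouched independently with probability $\sigma(Q')/\sigma(Q)$. The new number $\nu'$ therefore satisfies

$$\mathbb E\Big[\Big(1-\frac q{\sigma(Q')}\Big)^{\nu'}\,\Big|\,\text{history}\Big]=\Big(1-\frac q{\sigma(Q)}\Big)^{\nu},$$

with $0^0=1$. This nonnegative martingale starts at $(1-q)^r$ and equals one when $\nu=0$. So all rectangles are touched with probability at most $(1-q)^r$.

If a rectangle is untouched, its coefficient is still an independent Gaussian, and the output is correct with conditional probability zero. Averaging over the random choices of the algorithm gives $1-\epsilon\le(1-q)^r$. Hence $q\le2\epsilon/r=e^{-L}$.

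Since $n'/n=1-\tau$, the claim rearranges to $\alpha\le\beta$, which is the first bound. Moreover,

$$1-\beta^{1/k}\ge\frac{1-\beta}k=\frac{n'}{nk}\big(1-e^{-L/t}\big)\ge\frac{n'}{nk}\cdot\frac L{t+L}.$$

This and the same bound for the transposed problem give the second inequality. ∎

### 3.4 The lower bound $\frac{mn}{kt}\min(r,t)$ for a single phase

EREI knows $\mathbb U$ after its first phase, while ERRS need not. The next theorem shows that this difference is unavoidable. In its range, the term $\frac{mnr}{kt}$ of Theorem 1 is necessary for single-phase column space recovery when $r\le t$.

**Theorem 7.** *Suppose that $32\le\min(r,t)\le\frac m{2k}$ and $t\le\frac n{16}$, and put $\ell=\lfloor\min(r,t)/8\rfloor$. For every single-phase algorithm with at most $N=\frac{mn\ell}{1024\,kt}$ observations, there is a matrix in $\mathcal M(r,k,t)$ whose column space it outputs with probability at most $\frac12$.*

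*Proof.* Let $\mathcal K\subseteq\mathbb R^{8\ell}$ consist of the evaluations at $1,\dots,8\ell$ of polynomials of degree less than $\ell$. We identify its vectors with their polynomials. Fix $7\ell+t-1$ vectors in $\mathcal K^\perp$, any $7\ell$ of which form a basis of $\mathcal K^\perp$. Draw a standard Gaussian $y\in\mathcal K$, and put

$$x^a=y_{2a}e_{2a-1}-y_{2a-1}e_{2a}\qquad(1\le a\le4\ell),$$

where the $e_i$ are the standard basis vectors. Draw disjoint $k$-sets $I_1,\dots,I_{8\ell}\subseteq[m]$ uniformly, and let $\Phi x=\sum_ix_i\mathbf 1_{I_i}$.

Put $\omega=\lceil t/(2\ell)\rceil\le t/\ell$ and $g=\lfloor n/(2\omega)\rfloor$, so that $g\ge\max(8\ell,\frac{n\ell}{4t})$. Split the first $g\omega$ columns into $g$ groups of size $\omega$. Draw $4\ell$ distinct groups uniformly, and fill the $a$-th drawn group with copies of $\Phi x^a$. The last $7\ell+t-1\le n/2$ columns are the images under $\Phi$ of the fixed vectors. All other columns are zero.

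*The matrix is in the class.* A vector of $\mathbb V$ is given by some $c\in\mathbb R^{8\ell}$, and has entry $\langle c,x\rangle$ at a column $\Phi x$. There are three cases.

- If $c\in\mathbb Ry$, all entries vanish.
- If $c\notin\mathcal K$, then $c$ is orthogonal to at most $7\ell-1$ of the fixed vectors. So at least $t$ entries are nonzero.
- If $c\in\mathcal K\setminus\mathbb Ry$, then $\langle c,x^a\rangle=F(2a)$, where $F(z)=c(z-1)y(z)-c(z)y(z-1)$. This polynomial is nonzero, since otherwise the rational function $c/y$ would be periodic and hence constant. Its degree is less than $2\ell$, so at least $2\ell\omega\ge t$ entries are nonzero.

Thus, almost surely, $\psi(\mathbb V)\ge t$ and $\mathbb U=\Phi(y^\perp)$. In particular, the rank is $8\ell-1\le r$ and $\psi(\mathbb U)\ge k$.

*Few blocks are touched.* Fix the random choices of the algorithm. Let block $a$ be the product of $I_{2a-1}\cup I_{2a}$ with the $a$-th drawn group. Condition on $y$ and on the row sets and groups of all other blocks.

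While the algorithm is in the first $g\omega$ columns, it has not seen the last ones. Until it touches block $a$, it therefore follows the fixed sequence of at most $N$ observations that it would make there if this block were zero. Each of these entries lies in block $a$ with probability at most $\frac{2k}{m/2}\cdot\frac1{g/2}$. So the expected number of touched blocks is at most

$$4\ell\cdot\frac{8kN}{mg}\le\frac{128\,ktN}{mn}=\frac\ell8.$$

With probability at least $\frac12$, at most $\ell/4$ blocks are touched.

*The column space remains undetermined.* Now condition instead on all row sets and groups, and on the answers. Each answer is a constant or, up to sign, one of the two coordinates of $y$ belonging to a touched block. If at most $\ell/4$ blocks are touched, then $y$ is a nondegenerate Gaussian on an affine space of dimension at least $\ell/2\ge2$. The output equals $\Phi(y^\perp)$ only if $y$ lies on one particular line, which has probability zero. The average success probability is therefore at most $\frac12$. ∎

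### 3.5 The value of $N^*$

**Corollary 8.** *Let $\Lambda=\frac{mn}{kt}\log\frac r\epsilon$.*

*(a) If $k\le m/2$, $t\le n/2$ and $\frac1{mn}\le\epsilon\le\frac14$, then, with absolute constants,*

$$N^*=\Theta\big(\min\{mn,\ (m+n)r+\Lambda\}\big).$$

*(b) Along any sequence of parameters with $r/\epsilon\to\infty$, $k=o(m)$, $t=o(n)$, $\log\frac r\epsilon=o(\max(k,t))$ and $(m+n)r=o(\Lambda)$,*

$$N^*=(1+o(1))\,\frac{mn}{kt}\log\frac r\epsilon.$$

*If also $nb\min(t,b)=o(\Lambda)$, where $b=2(r+\log\frac5\epsilon)$, then two phases attain this value.*

*Proof.* (a) For the upper bound, use Theorem 5 with $\gamma=\frac12$, or observe every entry. For the lower bound, assume $m\le n$ by transposition.

With $\mathcal C$ and $\mathcal D$ as in Theorem 6, consider the matrices whose rows lie in $\mathcal D$ and whose columns lie in a fixed $\min(r,m')$-dimensional subspace of $\mathcal C$. They form a linear space inside $\mathcal M(r,k,t)$ of dimension $\min(r,m')n'\ge(m+n)r/8$. After fewer observations than this dimension, a Gaussian element of the space still has a nonatomic conditional law. Hence $N^*\ge(m+n)r/8$.

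Next, $t\log(n/t)\ge\frac12\log n$ for $1\le t\le n/2$, by concavity and a check of the endpoints. Thus $L\le3\log n\le6t\log(n/t)$. With $x=e^{-L/(6t)}$, we have $\tau\le\min(x,\frac12)$ and $\beta=\tau+(1-\tau)x^6$.

If $x\le\frac12$, then $\beta\le x+x^6\le\sqrt x$. If $x\ge\frac12$, then $\beta\le(1+x^6)/2\le\sqrt x$; the last inequality compares a convex function with a concave one and holds at $\frac12$ and at $1$. Theorem 6 now gives

$$N^*\ge\frac{mn}2\big(1-e^{-L/(12kt)}\big)\ge\frac{mn}4\min\Big(1,\frac L{12kt}\Big).$$

Since $L\ge\frac12\log\frac r\epsilon$, the two lower bounds prove (a).

(b) The second inequality of Theorem 6 gives $N^*\ge(1-o(1))\Lambda$. For each fixed $\gamma$, Theorem 5 gives $N^*\le((1-\gamma)^{-3}+o(1))\Lambda$. Under the additional hypothesis, the square-root term in Theorem 4 is $o(\Lambda)$. So ERRS, stopped at its stated budget, uses at most $((1-\gamma)^{-1}+o(1))\Lambda$ observations. Letting $\gamma\to0$ slowly proves both claims. ∎

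We do not know whether two phases attain the order in (a) for all parameters.
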